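\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\newtheorem{exams}[lemma]{Examples}
\theoremstyle{remark}
\newtheorem{rems}[lemma]{Remarks}
\numberwithin{equation}{section}

\title[Gradient flow in shallow ReLU networks]{Gradient flow in shallow ReLU networks:\\ Bias \& failure at exponential width}
\author{Claude}
\date{Autonomous unpublished manuscript}

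\begin{document}
\begin{abstract}
It is shown that bias in the target can stop a very wide shallow ReLU network from finding any target neuron. The target has $d$ Gaussian inputs and $2d+1$ neurons; an example is $\sum_j\max\{|x_j|,\gamma\}$ with $1<\gamma\le 4/3$. The student has trainable biases, an isotropic Gaussian initialization and positive balanced output weights. Both layers follow the unregularized gradient flow of the population loss. For every width between a fixed power of $d$ and $e^{cd}$, with probability tending to one, the student neurons are repelled by the target directions, and the loss stays for all time above that of the best quadratic polynomial. For suitable targets this leaves an arbitrarily large fraction of the variance unexplained. The proof uses Hermite expansion, symmetrization by the group of signed permutations, and a trapping region that survives symmetry breaking.
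\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Safran \& Shamir~\cite{SS} showed that the student-teacher ReLU model with Gaussian inputs and target $I_d$ has spurious minima. The families of minima later analysed by Arjevani \& Field~\cite{AF21,AF22} (see also~\cite{HLM}) are fairly benign. When student and target have the same width, their rows are asymptotic to $\pm$ rows of the target, and their loss is bounded although the variance of the target has order $d$. A few extra neurons often turn them into saddles~\cite{SYS,AF22}.

Results on dynamics point the same way. Chizat \& Bach~\cite{CB} proved, under regularity assumptions, that an infinitely wide network initialized with full support can converge only to a global minimum. For the target $\sum_j|x_j|$, Li, Ma \& Zhang~\cite{LMZ} showed that polynomial width is enough for a truncated gradient descent, with Gaussian initialization and positive balanced output weights, to reduce the loss to a vanishing fraction of the variance.

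The results just quoted on specific targets are for networks without bias. Field~\cite{Field} recently computed the loss with bias. He found numerically that the known families change little when the student is given biases, and suggested that bias might make it harder for a row to settle away from the target rows. In his examples the target itself has zero bias.

The aim here is to show that a biased target behaves quite differently. Replace $|x_j|$ by $\max\{|x_j|,\gamma\}=\frac12(|x_j-\gamma|+|x_j+\gamma|)$, with $1<\gamma\le4/3$, and train all weights and biases by gradient flow. Then, with high probability, \emph{no} student neuron finds a target direction, and the student never does as well as a quadratic polynomial. This holds for infinite time, and for every width from a power of $d$ up to $e^{cd}$ (Theorem~\ref{thm: main}). Thus global convergence at infinite width has no analogue at large polynomial widths for this simple realizable target.

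Earlier negative results are of a different kind. Zimmermann \emph{et al.}~\cite{ZGBL} construct spurious minima at every width for a planar target, and Huang \emph{et al.}~\cite{HPWL} do so for a polynomial target on a box. Neither shows that a random initialization is likely to reach them. Holzm\"uller \& Steinwart~\cite{HS} and Boursier \& Flammarion~\cite{BF} prove failure from random initialization, for essentially one-dimensional data. Statistical query bounds such as~\cite{GGJKK} use targets with output weights of both signs and limit the running time or precision. Sandbrink \emph{et al.}~\cite{Sand} study, largely by experiment, how the rate of success depends on the target.

\begin{rems}
(1) The mechanism is as follows. The fourth Hermite coefficient of a ReLU with normalized bias $b$ has the sign of $b^2-1$. So a student neuron with $|b|<1$ is repelled by an even target with bias $\gamma>1$. To escape, it has to change its bias. But the student first fits the mean and the quadratic part of the target, and this drives all biases to one value $b_*$. For $b_*$ in an explicit interval, spreading the biases while keeping these two parts fitted increases the loss.\\
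(2) Some ideas come from earlier work. Comparison with a symmetric reference flow is used in~\cite{LMZ}. Separating the positive semidefinite interaction from the Hessian felt by one neuron, in order to prolong such a comparison, appears in~\cite{GWB}. The need for student and target Hermite coefficients to agree in sign is known for single-index models~\cite{LOSW}.
\end{rems}

Section~\ref{sec: model} describes the model and states the theorem. Section~\ref{sec: field} computes the forces on a neuron in a symmetric network. Sections~\ref{sec: I}--\ref{sec: III} follow a symmetrized flow until it is almost stationary. Section~\ref{sec: break} removes the symmetry and completes the proof. Section~\ref{sec: comments} gives a consequence for spurious minima and notes the limits of the result. Routine Gaussian estimates are in the appendix.

\section{The model and the main theorem}\label{sec: model}
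\subsection{Networks and gradient flow}
Let $x\sim\mathcal N(0,I_d)$. Write $\langle\,,\rangle$ and $\|\;\|$ for the inner product and norm of Gaussian $L^2$, and $|\;|$ for the Euclidean norm. For $\theta=(w,\beta)\in\real^{d+1}$ set $N_\theta(x)=\sigma(wx-\beta)$, where $\sigma(z)=\max\{0,z\}$. Given a target $F$, the student and its loss are
\[
f=\sum_{i\in[k]}a_iN_{\theta_i},\qquad \LL=\tfrac12\|f-F\|^2 .
\]
The \emph{field} of $r\in L^2$ is $\Phi_r(\theta)=\langle r,N_\theta\rangle$. It is positively homogeneous, and $|\nabla\Phi_r|\le\|r\|$. With $r=f-F$, gradient flow is
\[
\dot a_i=-\Phi_r(\theta_i),\qquad \dot\theta_i=-a_i\nabla\Phi_r(\theta_i).
\]
The loss is $C^2$ where all $w_i\neq0$ (Appendix~\ref{app}). The solutions we consider will be shown to remain in that set.

Fix $s>0$. The \emph{initialization} takes the entries of the $\theta_i$ to be independent $\mathcal N(0,s^2/k)$, and $a_i=|\theta_i|$. The initial biases may instead be set to zero; the proof is the same.

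The quantities $a_i^2-|\theta_i|^2$ are conserved~\cite{DHL}. Put $\omega_i=\theta_i/|\theta_i|\in S^d$, call $m_i=ka_i^2/d$ the \emph{mass} of neuron $i$, and let $\avg$ denote the average over $i\in[k]$. Then
\begin{equation}\label{EQ: flow}
f=d\avg(mN_\omega),\qquad \dot m_i=-2m_i\Phi_r(\omega_i),\qquad\dot\omega_i=-\grad\Phi_r(\omega_i),
\end{equation}
where $\grad$ is the spherical gradient. Since $\|r\|$ decreases, no mass reaches $0$ or $\infty$ in finite time. We use coordinates
\[
\omega=(u\cos\chi,\sin\chi),\qquad u\in S^{d-1},\quad |\chi|<\pi/2 .
\]
The normalized bias is $b=\beta/|w|=\tan\chi$, and
\[
\dot\chi=-\partial_\chi\Phi_r,\qquad \dot u=-\sec^2\!\chi\,\grad_u\Phi_r .
\]

\subsection{The target}
For $\gamma>1$ and $\tau\ge0$ let
\begin{equation}\label{EQ: target}
F(x)=\tau d+\sum_{j\in[d]}\big[\sigma(x_j-\gamma)+\sigma(-x_j-\gamma)\big].
\end{equation}
This is a network with $2d+1$ neurons and unit output weights, so the global minimum of $\LL$ is zero when $k>2d$. Let $\varphi$ be the standard normal density and define
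\[
y(b)=\frac{\EE\,\sigma(x_1-b)}{\varphi(b)}=\int_0^\infty z\,e^{-bz-z^2/2}\,dz .
\]
This is a decreasing bijection from $\real$ to $(0,\infty)$. Set
\[
\mu_*=\EE F/d,\qquad\nu_*=2\varphi(\gamma),\qquad b_*=y^{-1}(\mu_*/\nu_*).
\]
\begin{Def}
The target is \emph{admissible} if $-1<b_*<-\sqrt{\pi/8}$. Equivalently, $\mu_*/\nu_*$ lies between $2.404\ldots$ and $4.477\ldots$.
\end{Def}
Let $\LL_2$ be the least value of $\frac12\|p-F\|^2$ over polynomials $p$ of degree at most two. Hermite expansion gives
\[
\LL_2=\tfrac d2\big(\operatorname{Var}\sigma(|x_1|-\gamma)-2\varphi(\gamma)^2\big),
\]
which is a positive multiple of $d$.

\begin{exams}
(1) If $\tau=\gamma$, then $F=\sum_j\max\{|x_j|,\gamma\}$. The ratio $\mu_*/\nu_*$ increases from $2.410\ldots$ at $\gamma=1$ to $4.32\ldots$ at $\gamma=4/3$. So $F$ is admissible for $1<\gamma\le4/3$.\\
(2) For every $\gamma>1$, the choice $\tau=2\varphi(\gamma)(3-y(\gamma))$ gives $\mu_*/\nu_*=3$. The fraction $2\LL_2/\operatorname{Var}F$ exceeds $0.9$ when $\gamma=3$, and tends to $1$ as $\gamma\to\infty$.
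\end{exams}

\begin{thm}\label{thm: main}
Fix an admissible pair $(\gamma,\tau)$ and $s>0$. There are $C_0,c_0>0$ such that, uniformly over widths
\[
d^{C_0}\le k\le e^{c_0d},
\]
the following holds with probability tending to $1$ as $d\to\infty$. Gradient flow from the random initialization exists for all time, and for every $t>0$:
\begin{enumerate}
\item $\LL(t)>\LL_2$.
\item $w_{ij}(t)^2\le C_0(t^{-1}+d^{-1})\,|w_i(t)|^2$ for all $i\in[k]$ and $j\in[d]$.
\end{enumerate}
\end{thm}
By (2), from time $d$ onwards every student row makes an angle $\pi/2+O(d^{-1/2})$ with every target row $\pm e_j$. By rotation invariance, $(e_j)$ may be replaced by any orthonormal basis.

Throughout, $d$ is large. Until the end of Section~\ref{sec: II}, constants $c,C$ and those implied by $O(\cdot)$ depend only on $\gamma,\tau,s$, unless a subscript shows otherwise.

\section{The field of a symmetric network}\label{sec: field}
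Let $B$ be the group of signed permutations of the $d$ coordinates. It acts on $w$ and $u$, and fixes $F$. A \emph{symmetric network} is one of the form
\[
\bar f=d\avg\big(m\,\EE_gN_{g\omega}\big),\qquad g\text{ uniform in }B .
\]
In Sections~\ref{sec: field}--\ref{sec: III}, $\Phi$ denotes the field of $\bar f-F$. The angle $\chi$ is restricted to a compact interval $J\subset(-\pi/2,\pi/2)$, fixed in Section~\ref{sec: I}, whose interior contains $\chi_*=\tan^{-1}b_*$.

\subsection{Hermite expansion}
Define functions of $\chi$ by
\[
\nu=\varphi(b)\cos\chi,\qquad\mu=y(b)\nu,\qquad q=(1-b^2)\nu,\qquad M=(\mu,\nu).
\]
Gaussian integration by parts gives
\[
N_\omega(x)=\mu+(\text{linear term})+\nu\sum_{n\ge2}\frac{\He_{n-2}(b)}{n!}\He_n(ux).
\]
Let $\tilde\omega$ be a second neuron and $\rho=u\cdot\tilde u$. The part of $\langle N_\omega,N_{\tilde\omega}\rangle$ that is even in $\rho$ is therefore
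\begin{equation}\label{EQ: kernel}
\mu\tilde\mu+\tfrac12\nu\tilde\nu\rho^2+\tfrac1{24}q\tilde q\rho^4+\rho^6H(\rho^2,\chi,\tilde\chi).
\end{equation}
Here $H$ is smooth for $|\rho|\le1/2$, by Cram\'er's bound $|\He_n(b)|\le C\sqrt{n!}\,e^{b^2/4}$ and the identity $\He_n'=n\He_{n-1}$.

For a unit vector $u$ put $S=\max_ju_j^2$ and $p_4=\sum_ju_j^4$, so that $1/d\le p_4\le S$. Call a neuron \emph{spread} if $S\le d^{-5/6}$ and $p_4\le8/d$. Finally set
\begin{gather*}
P=\operatorname{diag}(d,\tfrac12),\qquad \zeta=(\zeta_0,\zeta_2)=P\big(\avg(mM)-(\mu_*,\nu_*)\big),\\
\lambda=\frac{\avg(mq)}{8d},\qquad A=\frac{\nu_*(\gamma^2-1)}{24}>0 .
\end{gather*}

\begin{lemma}\label{lem: field}
Suppose that all $\chi_i\in J$, that $\avg m=O(1)$, and that the neurons which are not spread contribute at most $d^{-3}$ to $\avg m$. Then, for $\chi\in J$ and $S\le1/4$,
\begin{equation}\label{EQ: field}
\Phi(u,\chi)=\zeta\cdot M(\chi)+\lambda q(\chi)+\sum_ju_j^4V(u_j^2,\chi)+e(u,\chi).
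\end{equation}
The function $V$ is smooth, each of its derivatives is $O(1)$, and $V(0,\chi)=(A+O(1/d))q(\chi)$. The error $e$ is defined for all $u$, is $B$-invariant, and has $C^2$ norm $O(d^{-3/2})$.
\end{lemma}
\begin{proof}
The residual is even. Its components of degree $0$ and $2$ are $\zeta_0$ and $\zeta_2(|x|^2-d)$, and their field is $\zeta\cdot M$. By \eqref{EQ: kernel}, the higher components of $-F$ have field $\sum_ju_j^4V^0(u_j^2,\chi)$, where $V^0(0,\chi)=Aq(\chi)$.

Consider the orbit of a spread neuron $\tilde\omega$, and put $\rho=u\cdot g\tilde u$. Then
\[
d\,\EE_g\rho^4=\frac{3(1-p_4)(1-\tilde p_4)}{d-1}+p_4\tilde p_4=\frac3d+O(d^{-2})+O(d^{-1})\,p_4,
\]
where the two $O$ terms do not depend on $u$. The three terms on the right contribute respectively to $\lambda q$, to $e$ and to $V$.

By Khintchine's inequality, $\EE_g(\xi\cdot g\tilde u)^6\le15\tilde S^3=O(d^{-5/2})$ for every unit vector $\xi$. If $|\rho|\le1/2$, the last term of \eqref{EQ: kernel} and its derivatives up to order two, in $\chi$ and along a unit tangent $\xi$, are $O(\rho^6+(\xi\cdot g\tilde u)^6)$. If $|\rho|>1/2$ they are $O(1)=O(\rho^6)$, by \eqref{EQ: A1}. Averaging and multiplying by $d$ gives $O(d^{-3/2})$.

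By \eqref{EQ: A1} again, the higher components of the neurons that are not spread contribute $O(d\cdot d^{-3})$.
\end{proof}

\subsection{Motion of one neuron}
Assume that the hypotheses of Lemma~\ref{lem: field} hold at each time considered. Define $W$ by $\partial_z[z^4V(z^2,\chi)]=zW(z^2)$, suppressing $\chi$. Extend $e$ to be homogeneous of degree zero in $u$. A neuron moving in the field $\Phi$ satisfies
\begin{equation}\label{EQ: udot}
\frac{\dot u_n}{u_n}=\sec^2\!\chi\Big(\sum_ju_j^2W(u_j^2)-W(u_n^2)-\frac{\partial_ne}{u_n}\Big).
\end{equation}
By symmetry, $\partial_ne$ vanishes where $u_n=0$, and $\partial_je-\partial_ne$ vanishes where $u_j=u_n$. The $C^2$ bound then gives, for $|u_j|\ge|u_n|>0$,
\begin{equation}\label{EQ: esym}
\frac{\partial_ne}{u_n}=O(d^{-3/2}),\qquad\frac{\partial_je}{u_j}-\frac{\partial_ne}{u_n}=O(d^{-3/2})\Big(1-\frac{|u_n|}{|u_j|}\Big).
\end{equation}
For $\chi\in J$ and $S\le1/4$ we obtain the crude bounds
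\begin{equation}\label{EQ: crude}
|\Phi|+|D\Phi|+|D^2\Phi|=O(|\zeta|+S),\qquad\dot u_n/u_n=O(S).
\end{equation}

Since $|b_*|<1$, we have $q(\chi_*)>0$. Hence, for small $\eps$, both $V\ge c$ and $W'\ge c$ on
\[
\UU=\{|\chi-\chi_*|\le2\eps,\ S\le2\eps\}.
\]
Note that $W(0)=0$. The next lemma says that in $\UU$ a neuron moves away from the target directions, towards a \emph{vertex} $d^{-1/2}(\pm1,\dots,\pm1)$. Put $R_n=|u_n|/\sqrt S\in[0,1]$. Derivatives of maxima are understood almost everywhere.

\begin{lemma}\label{lem: repel}
While a neuron is in $\UU$:
\begin{enumerate}
\item $\dot R_n\ge cS\,R_n(1-R_n)$.
\item $|u_n|$ increases whenever $0<u_n^2\le c/d$.
\item $\dot S\le Cd^{-3/2}S$ and $\dot p_4\le Cd^{-3/2}p_4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_j^2=S$. By \eqref{EQ: udot} and \eqref{EQ: esym},
\[
(\log R_n)^{\displaystyle\cdot}\ge cS(1-R_n^2)-Cd^{-3/2}(1-R_n).
\]
Since $S\ge1/d$, (1) follows. The bracket in \eqref{EQ: udot} is at least $cp_4-Cu_n^2-Cd^{-3/2}$, which gives (2). For the largest coordinate it is at most $Cd^{-3/2}$, because $W$ increases. Finally, the $W$ terms contribute to $\dot p_4$ a negative multiple of the covariance of $u_n^2$ and $W(u_n^2)$ under the weights $u_n^2$. That covariance is non-negative.
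\end{proof}

The second bound we need is sharper than \eqref{EQ: crude}, but one-sided.

\begin{lemma}\label{lem: near}
Let $\omega,\tilde\omega$ move in the field $\Phi$, with $\tilde\omega$ spread and $|\tilde\chi-\chi_*|\le\eps$. While $|\omega-\tilde\omega|\le c_\eps$,
\[
\tfrac{d}{dt}|\omega-\tilde\omega|\le C(|\zeta|+1/d)\,|\omega-\tilde\omega| .
\]
\end{lemma}
\begin{proof}
For this proof extend $\Phi$ from the sphere with degree zero. Put $\xi=\omega-\tilde\omega$. Then $\frac12\frac d{dt}|\xi|^2$ is minus the mean of $D^2\Phi[\xi,\xi]$ over the segment from $\tilde\omega$ to $\omega$, which lies over $\UU$.

In \eqref{EQ: field}, all terms but the sum have Hessian $O(|\zeta|+1/d)$. The $j$th term of the sum is $w_j^4$ times a smooth function of $(w_j^2,|w|,\beta)$ that is bounded below by a positive constant. So the second derivative of the sum along $\xi$ is at least
\[
c\sum_j w_j^2\xi_j^2-C|\xi|\sum_j|w_j^3\xi_j|-C|\xi|^2\sum_j w_j^4\ \ge\ \frac c2\sum_j w_j^2\xi_j^2-C'|\xi|^2\sum_j w_j^4 .
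\]
On the segment, $w_j^2$ has mean at least $\xi_j^2/12$, and $\sum w_j^4\le64/d+8\sum\xi_j^4$. If $|\xi|$ is small, the terms in $\sum\xi_j^4$ have a non-negative total. What remains is $-O(|\xi|^2/d)$.
\end{proof}

\subsection{The low order moments and the bias}
Since $y'\ne0$, the vectors $M$ and $M'$ are independent. By \eqref{EQ: flow},
\begin{equation}\label{EQ: zeta}
\dot\zeta=-P\avg\big(m(2\Phi M+\partial_\chi\Phi\,M')\big).
\end{equation}
Put $G=\avg\big(m(2M\otimes M+M'\otimes M')\big)$. If $\avg m$ is bounded above and below, then $cI\le G\le CI$. If also Lemma~\ref{lem: field} applies and all $S_i\le1/4$, then $\avg(mp_4)=O(1/d)$, and \eqref{EQ: zeta} becomes
\begin{equation}\label{EQ: zeta2}
\dot\zeta=-P\big(G\zeta+O(1/d)\big).
\end{equation}

\begin{lemma}\label{lem: relax}
Suppose $\dot\eta=-P(G(t)\eta+Y(t))$ for $t\ge0$, where $cI\le G\le CI$ and $|Y|\le Y_0$. Then $|\eta(t)|\le C(|\eta(0)|e^{-ct}+Y_0)$.
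\end{lemma}
\begin{proof}
The function $E=\eta_0^2/d+2\eta_2^2$ is at most $2|\eta|^2$, and
\begin{equation}\label{EQ: lyap}
\dot E=-2\eta\cdot(G\eta+Y)\le-c|\eta|^2+CY_0^2 .
\end{equation}
This gives the bound for $\eta_2$. The bound for $\eta_0$ follows from $\dot\eta_0=-d\,(G_{00}\eta_0+O(|\eta_2|+Y_0))$.
\end{proof}

Choose $\alpha=(\alpha_0,\alpha_2)$ so that $Q=q-\alpha\cdot M$ satisfies $Q(\chi_*)=Q'(\chi_*)=0$. Up to a positive factor, $Q$ will be the potential felt by the biases.

\begin{lemma}\label{lem: Q}
If the target is admissible, then $Q''(\chi_*)>0$.
\end{lemma}
\begin{proof}
The function $Q/\nu=1-b^2-\alpha_0y(b)-\alpha_2$ has a double zero at $b_*$, so $\alpha_0=-2b_*/y'(b_*)$. Its second derivative there is $2(|b_*|\bar z-1)$, where $\bar z=-y''(b_*)/y'(b_*)$. Now $\bar z$ is the mean of the density proportional to $z^2e^{|b_*|z-z^2/2}$ on $(0,\infty)$. This mean increases with $|b_*|$, and equals $\sqrt{8/\pi}$ when $b_*=0$. Hence $|b_*|\bar z>1$.
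\end{proof}

\section{The symmetrized flow I: the transient}\label{sec: I}
\subsection{Constants and initial data}
Put $\kappa=A+\nu_*(1-b_*^2)/8$. Let $c_1$ be the smaller of $\kappa Q''(\chi_*)/2$ and the constant in Lemma~\ref{lem: repel}(1). Set
\[
U=15c_1^{-1}d\log d,\qquad T=4U .
\]
We choose a small $\eps$, then a large $t_1$, then a small $\eps_1$, and then a small $\delta$. None depends on $d$ or $k$.

Call a neuron \emph{regular} if initially $S\le d^{-5/6}/2$ and $p_4\le4/d$. Call it \emph{slow} if initially $|u_n|<d^{-15}$ for some $n$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem: init}
There is $c_0>0$ such that, for $k\le e^{c_0d}$, the initialization has the following properties with probability tending to $1$.
\begin{enumerate}
\item For each $i$, $|m_i-s^2|+|\chi_i|\le\delta$, and $|\omega_i-g_i\omega_1|\le\delta$ for some $g_i\in B$.
\item Each set $I_i=\{n:|u_{in}|\ge\eps_1/(2\sqrt d)\}$ has at least $(1-\eps_1)d$ elements.
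\item Neuron $1$ is regular, and the fraction of irregular neurons is at most $\exp(-d^{1/7})$.
\item The fraction of slow neurons is at most $d^{-13}$.
\end{enumerate}
\end{lemma}
Assume these properties from now on. Replace each initial neuron by its images under $B$, sharing its mass equally among them. Gradient flow of the enlarged network preserves the symmetry. It is therefore described by $k$ neurons which obey the differential equations in \eqref{EQ: flow} with $r=\bar f-F$. This is the \emph{symmetrized flow}. In it, $g_i\omega_1(t)$ moves in the same field as $\omega_i(t)$.

\subsection{Fitting the mean and the quadratic part}
Write $z=(m,\chi)$. The map $z\mapsto mM(\chi)$ is a diffeomorphism onto $(0,\infty)^2$. Let $z_*=(m_*,\chi_*)$ be the preimage of $(\mu_*,\nu_*)$.

Let $X=(2m\mu,\mu')$, a vector field in $z$. We have
\[
\mu'=-\cos\chi\;\EE\big[x_1^2\mathbf 1_{x_1>b}\big]<0 .
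\]
Forward along $X$, $\mu$ increases and $m\to\infty$. Backward, $m$ decreases and $\mu\to0$. Hence the orbit of $X$ through $(s^2,0)$ meets the curve $m\mu=\mu_*$, at a point $z'$ say. Let $\Gamma$ be the union of the arc of this orbit from $(s^2,0)$ to $z'$ and the arc of that curve from $z'$ to $z_*$. Fix a compact neighbourhood $K$ of $\Gamma$, and let the interior of $J$ contain the $\chi$-range of $K$.

\begin{prop}\label{prop: trans}
On $[0,t_1]$, all $z_i\in K$, the integral of $|\zeta|$ is $O(1)$, and $|\omega_i-g_i\omega_1|=O_\eps(\delta)$. Each $|u_{in}|$ changes by a factor in $[\frac12,2]$, and by a factor $1+o(1)$ if $i$ is regular. At time $t_1$, $|z_i-z_*|\le\eps/2$ for all $i$.
\end{prop}
\begin{proof}
We argue up to the first time at which some $z_i$ leaves $K$, some $S_i$ reaches $1/8$, or a regular neuron ceases to be spread. Until then \eqref{EQ: zeta2} holds and $\zeta_2=O(1)$. Its first component gives
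\begin{equation}\label{EQ: fast}
\zeta_0(t)=\zeta_0(0)\exp\Big(-d\int_0^tG_{00}\Big)+O(1),\qquad\zeta_0(0)=O(d).
\end{equation}
So with $t_0=d^{-1/2}$ we have $\int_0^{t_0}|\zeta|=O(1)$ and $\zeta(t_0)=O(1)$. Lemma~\ref{lem: relax} then gives
\begin{equation}\label{EQ: zbound}
|\zeta(t)|\le C(e^{-ct}+1/d),\qquad t\ge t_0 .
\end{equation}
By \eqref{EQ: crude} and Gr\"onwall's inequality, $|\omega_i-g_i\omega_1|+|m_i-m_1|=O_\eps(\delta)$. In particular $S_i=O_\eps(\delta^2)$. The statements on $u_{in}$ now follow from \eqref{EQ: crude}.

It remains to follow $z_1$. On $[0,t_0]$, $\dot z_1=-\zeta_0X(z_1)+O(1)$. So $z_1$ stays within $O(\delta)$ of the orbit of $X$ through $(s^2,0)$. By \eqref{EQ: fast}, $\avg(m\mu)$ moves monotonically to $\mu_*$, up to $O(1/d)$. Hence $z_1$ stays within $O_\eps(\delta)$ of the first arc of $\Gamma$, and is that close to $z'$ at time $t_0$.

After $t_0$, $\avg(m\mu)=\mu_*+O(1/d)$. By \eqref{EQ: lyap}, $\zeta_2(t)^2\le\zeta_2(t')^2+o(1)$ whenever $t_0\le t'\le t\le t_1$. So $\zeta_2$ stays within $o(1)$ of the interval between $\zeta_2(t_0)$ and $0$, and $z_1$ stays within $O_\eps(\delta)$ of the second arc. Thus none of the three stopping conditions occurs before $t_1$. Finally, \eqref{EQ: zbound} gives $|z_i(t_1)-z_*|\le Ce^{-ct_1}+O_\eps(\delta)$.
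\end{proof}

\section{The symmetrized flow II: confinement}\label{sec: II}
For $I\subset[d]$ with $|I|\ge(1-\eps_1)d$, define
\[
\TT_I=\{|\chi-\chi_*|\le\eps,\ R_n\ge1-2\eps_1\text{ for all }n\in I\}.
\]
The union $\TT$ of these sets is the \emph{trap}. On $\TT$,
\begin{equation}\label{EQ: flat}
1\le dp_4\le dS\le1+C\eps_1 .
\end{equation}

\begin{prop}\label{prop: conf}
The hypotheses of Lemma~\ref{lem: field} hold on $[0,T]$, and \eqref{EQ: zbound} holds on $[t_0,T]$. For all $i$ and $0\le t\le T$,
\begin{equation}\label{EQ: Sbound}
S_i\le C_{\eps_1}\Big(\frac1{1+t}+\frac1d\Big),\qquad d^{-C_{\eps_1}}\le m_i\le d .
\end{equation}
For $U\le t\le T$, every neuron has $|\chi_i-\chi_*|\le\eps/2$ and $R_{in}\ge1-\eps_1$ for $n\in I_i$. For these times the field satisfies, on $\TT$,
\begin{equation}\label{EQ: convex}
\partial_\chi^2\Phi\ge c_1/d,\qquad\pm\,\partial_\chi\Phi(u,\chi_*\pm\eps)\ge c_1\eps/d .
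\end{equation}
\end{prop}
\begin{proof}
Consider the following conditions:
\begin{itemize}
\item $|\chi_i-\chi_*|\le\eps$ and $S_i\le\eps$ for all $i$;
\item $m_*/2\le\avg m\le2m_*$;
\item the regular neurons are spread;
\item the irregular neurons contribute at most $d^{-3}$ to $\avg m$.
\end{itemize}
They hold strictly at $t_1$. We assume them on an interval starting at $t_1$ and contained in $[t_1,T]$, and show that they hold strictly there. By continuity they then hold up to $T$.

\emph{Step 1: first consequences.} Equation \eqref{EQ: zeta2} continues to hold, and so does \eqref{EQ: zbound}, with constants independent of $t_1$. By Lemma~\ref{lem: repel}(3), $S$ and $p_4$ grow by at most a factor $1+o(1)$, so regular neurons remain strictly spread. Since $V>0$ on $\UU$, we have $\Phi(\omega_i)\ge-C(|\zeta|+1/d)$. Hence
\begin{equation}\label{EQ: mass}
m_i\le Ce^{Ct/d}\le d^{C'},
\end{equation}
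and the irregular neurons contribute $o(d^{-3})$. The identity $\avg(m\nu)=\nu_*+2\zeta_2$ keeps $\avg m$ close to $m_*$.

The ratio $\avg(m\mu)/\avg(m\nu)=y(b_*)+O(|\zeta|)$ is a weighted mean of the $y(b_i)$. With $\osc=\max_i\chi_i-\min_i\chi_i$, it follows that
\begin{equation}\label{EQ: osc}
\max_i|\chi_i-\chi_*|\le\osc+\,C|\zeta| .
\end{equation}
The last term is at most $\eps/4$ if $t_1$ is large. It remains to control $S_i$ and $\osc$.

\emph{Step 2: the rows flatten.} Let $n\in I_i$. By Proposition~\ref{prop: trans} and Lemma~\ref{lem: repel}(2), $|u_{in}|\ge\eps_1/(4\sqrt d)$ throughout. Since $S=u_n^2/R_n^2$, Lemma~\ref{lem: repel}(1) gives
\[
\dot R_{in}\ge\frac{c\eps_1^2}{d}\cdot\frac{1-R_{in}}{R_{in}} .
\]
So there is a time $T_1=C_{\eps_1}d$ after which $R_{in}\ge1-\eps_1$. The same inequality gives $R_{in}^2\ge\min\{\frac14,c\eps_1^2(t-t_1)/d\}$. At each time some $n\in I_i$ has $u_{in}^2\le2/d$. The bound on $S_i$ in \eqref{EQ: Sbound} follows.

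\emph{Step 3: up to $T_2=T_1+\sqrt d$.} Here $\int(|\zeta|+1/d)\,dt=O_{\eps_1}(1)$. Apply Lemma~\ref{lem: near} to $\omega_i$ and $g_i\omega_1$. It gives $|\omega_i-g_i\omega_1|=O_{\eps_1}(\delta)$. For small $\delta$, therefore, $\osc\le\eps_1$ and $S_i\le\eps_1$ on $[t_1,T_2]$.

\emph{Step 4: after $T_2$.} From time $T_1$ all neurons lie in $\TT$, so $S_i\le2/d$. Let $D\le\eps$ be the largest value of $|\chi_i-\chi_*|$ since time $T_1$. By Step 1,
\[
\lambda=\frac{\nu_*(1-b_*^2)+O(D+1/d)}{8d}.
\]
Put $\eta=\zeta+\kappa\alpha/d$. By \eqref{EQ: field} and \eqref{EQ: flat}, on $\TT$ we have
\begin{equation}\label{EQ: eff}
\Phi=\eta\cdot M+\frac\kappa d\,Q+O\Big(\frac{\eps_1+D}d\Big),
\end{equation}
and this may be differentiated twice in $\chi$. At each neuron, $Q$ and $Q'$ are $O(D)$. Thus \eqref{EQ: zeta} reads $\dot\eta=-P(G\eta+O((\eps_1+D)/d))$. Since $\eta(T_1)=O(1/d)$, Lemma~\ref{lem: relax} gives $\eta=O((\eps_1+D)/d)$ for $t\ge T_2$.

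So the first term of \eqref{EQ: eff} can be absorbed in the error. For small $\eps$, Lemma~\ref{lem: Q} now gives $\partial_\chi^2\Phi\ge c_1/d$ on $\TT$. At fixed $\chi$, the derivative $\partial_\chi\Phi$ varies over $\TT$ by $O(\eps_1/d)$. Comparing the neurons with the largest and smallest $\chi$ gives
\[
\tfrac d{dt}\osc\le-(c_1/d)\osc+\,C\eps_1/d .
\]
Hence $\osc=O(\eps_1)$, and \eqref{EQ: osc} gives $D=O(\eps_1)\le\eps/2$. All the conditions therefore hold strictly.

We now have $\Phi=\kappa Q/d+O(\eps_1/d)$ on $\TT$, with two $\chi$-derivatives. This gives the second part of \eqref{EQ: convex}. It also gives $\Phi(\omega_i)=O(\eps_1/d)$ after $T_2$. With \eqref{EQ: mass} at time $T_2$, we get $m_i\le C_{\eps_1}e^{C\eps_1T/d}\le d$ for small $\eps_1$. The lower bound on $m_i$ follows by integrating \eqref{EQ: crude}.
\end{proof}

\section{The symmetrized flow III: near equilibrium}\label{sec: III}
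All parameters are now fixed, and constants may depend on them. Write $f^*=\bar f(T)$, $r^*=f^*-F$ and $\Phi^*=\Phi_{r^*}$.

\begin{prop}\label{prop: eq}
\mbox{}
\begin{enumerate}
\item $\langle r^*,f^*\rangle=O(d^{-5})$.
\item $\Phi^*\ge-Cd^{-6}$ on $\TT$.
\item $\frac12\|r^*\|^2\ge\LL_2+c$.
\end{enumerate}
\end{prop}
\begin{proof}
The slow neurons contribute at most $d^{-12}$ to $\avg m$. For any other neuron, Lemma~\ref{lem: repel}(1) gives $\dot R_n\ge(c_1/d)R_n(1-R_n)$ for all $n$, with $R_n(t_1)\ge d^{-15}/2$. Since $e^{-c_1U/d}=d^{-15}$, its direction is within $O(d^{-15})$ of a vertex for $t\ge2U$.

By symmetry, $\Phi(u,\chi)$ is the same function of $\chi$ at all vertices $u$, and $\grad_u\Phi$ vanishes there. By \eqref{EQ: crude}, the derivatives of $\Phi$ up to order two are $O(1/d)$ on $\TT$. So the angles of the neurons that are not slow solve one scalar differential equation, up to $O(d^{-16})$. By \eqref{EQ: convex} they agree to within $O(d^{-15})$ for $t\ge3U$.

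Fix one such neuron $\omega_l$. On $[3U,T]$ set
\[
\mathcal E=\avg\big(m(2\Phi^2+|\grad\Phi|^2)\big).
\]
What we have just shown implies
\begin{align*}
\mathcal E&=(\avg m)\big(2\Phi^2+(\partial_\chi\Phi)^2\big)(\omega_l)+O(d^{-12}),\\
\tfrac d{dt}\avg(mM)&=-(\avg m)\big(2\Phi M+\partial_\chi\Phi\,M'\big)(\omega_l)+O(d^{-12}).
\end{align*}
Keeping the components of degree $0$ and $2$ only,
\[
\|\partial_t\bar f\|^2\ge\tfrac d2\,\big|\tfrac d{dt}\avg(mM)\big|^2\ge d\,\big(c\,\mathcal E-Cd^{-12}\big).
\]

The squared speed of the gradient flow of the enlarged network is $d\,\mathcal E$. Its time derivative is $-2$ times the Hessian of the loss applied to the velocity. That Hessian term is $\|\partial_t\bar f\|^2$ plus, for each neuron, the Hessian of $(a,\theta)\mapsto a\Phi(\theta)$ applied to the velocity of that neuron. The latter Hessians are $O(1/d)$. Hence $\dot{\mathcal E}\le-c\,\mathcal E+Cd^{-12}$, and $\mathcal E(T)=O(d^{-12})$.

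Since $\langle r^*,f^*\rangle=d\avg(m\Phi^*)$, (1) follows. Also $\Phi^*$ and $\partial_\chi\Phi^*$ are $O(d^{-6})$ at $\omega_l$. Convexity in $\chi$ then proves (2) when $u$ is a vertex.

Now take any $(u,\chi)\in\TT$ with no zero coordinate. Let $u$ follow the gradient flow of $\Phi^*(\cdot,\chi)$, with $\chi$ fixed. Lemma~\ref{lem: repel}(1) applies to this flow, so $u$ remains in the trap and tends to a vertex. Since $\Phi^*$ decreases along the way, (2) holds at $(u,\chi)$. By continuity it holds on $\TT$.

For (3), let $F^\perp$ be the part of $F$ orthogonal to the quadratic polynomials. Then $\frac12\|r^*\|^2\ge\LL_2-\langle f^*,F^\perp\rangle$, and
\[
-\langle f^*,F^\perp\rangle=d\avg\Big(m\sum_ju_j^4V^0(u_j^2,\chi)\Big)\ge cd\avg(mp_4)\ge c' .\qedhere
\]
\end{proof}

\section{Breaking the symmetry}\label{sec: break}
We return to the true flow, with residual $r$. Bars denote the symmetrized flow with the same initial neurons.

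\subsection{Comparison up to time $T$}
\begin{prop}\label{prop: compare}
Suppose $k\ge d^{C_0}$ with $C_0$ large. With conditional probability at least $1-1/d$, we have $|\omega_i-\bar\omega_i|\le d^{-6}$ on $[0,T]$ for all $i$, and $\|r(T)-r^*\|\le d^{-6}$.
\end{prop}
\begin{proof}
Put $\Theta_i=(k/d)^{1/2}(a_i,\theta_i)$, so that $|\Theta_i|^2=2m_i$. Write $n(\Theta)=aN_\theta$ for $\Theta=(a,\theta)$, and $\Psi_r(\Theta)=\langle r,n(\Theta)\rangle$. Then $f=d\avg n(\Theta)$ and $\dot\Theta_i=-\nabla\Psi_r(\Theta_i)$. Define the sampling error
\[
Z=d\avg n(\bar\Theta)-\bar f .
\]

Condition on the $B$-orbits of the initial neurons. They determine $\bar f(t)$ and the event in Lemma~\ref{lem: init}. Given the orbits, the $\bar\Theta_i(t)$ are independent and uniform on their own orbits. So $Z(t)$ is a sum of independent centred terms, and $\EE\|Z(t)\|^2\le d^4/k$ because $\bar m_i\le d$. By Markov's inequality, with probability at least $1-1/d$,
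\[
\|Z(T)\|^2+\int_0^T\|Z\|^2dt\le d^{7}/k .
\]

Let $\Delta_i=\Theta_i-\bar\Theta_i$ and $h=r-\bar r$. Let $\Delta(t)$ be the largest $|\Delta_i|$ up to time $t$. We argue while $\Delta\le d^{-C_1}$, where $C_1$ is large. By \eqref{EQ: crude} and \eqref{EQ: Sbound}, the Hessian of $\Psi_{\bar r}$ between $\bar\Theta_i$ and $\Theta_i$ has norm at most
\[
\ell(t)=C\Big(|\zeta|+\frac1{1+t}+\frac1d\Big),\qquad\text{and}\quad\int_0^T\ell\,dt=O(\log d).
\]
Thus $\dot\Delta_i=-\nabla\Psi_h(\Theta_i)$, up to an error of size at most $\ell|\Delta_i|$. Gr\"onwall's inequality gives
\begin{equation}\label{EQ: gron}
\Delta(t)\le d^C\int_0^t\|h\| .
\end{equation}

By \eqref{EQ: A2}, $d\avg(Dn(\Theta_i)\Delta_i)=h-Z+O(d^C\Delta^{5/4})$ in $L^2$. Hence $Y=\avg|\Delta_i|^2$ satisfies
\[
\tfrac12\dot Y\le\ell Y-\big\langle h,\avg(Dn(\Theta_i)\Delta_i)\big\rangle\le\ell Y-\frac{\|h\|^2}{2d}+\|Z\|^2+d^C\Delta^{5/2}.
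\]
Multiply by $\exp(-2\int_0^t\ell)$ and integrate, using $Y(0)=0$. This gives $\int_0^t\|h\|^2\le d^C(k^{-1}+\Delta^{5/2})$. With \eqref{EQ: gron},
\[
\Delta\le d^{C_2}\big(k^{-1/2}+\Delta^{5/4}\big),
\]
where $C_2$ does not depend on $k$. Now $\Delta$ is continuous and $\Delta(0)=0$. If $C_0$ is large, it follows that $\Delta\le2d^{C_2}k^{-1/2}$ on all of $[0,T]$. Both assertions follow after increasing $C_0$, since $\|h(T)\|\le\|Z(T)\|+d^C\Delta(T)$.
\end{proof}

\subsection{The trap}
Put $\LL^*=\frac12\|r^*\|^2$. Since $\|r^*\|=O(d)$, Proposition~\ref{prop: compare} gives $\LL(T)=\LL^*+O(d^{-5})$.

\begin{lemma}\label{lem: trap}
Let $f$ be a finite non-negative combination of neurons $N_\omega$ with $\omega\in\TT$. Suppose its loss is at most $\LL(T)$, and put $r=f-F$. Then the loss exceeds $\LL_2$, and $-\grad\Phi_r$ points strictly into each $\TT_I$ along its boundary.
\end{lemma}
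\begin{proof}
On $\TT$ we have $\mu\ge c$. So the sum of the coefficients of $f$ is at most $C\,\EE f\le C(\EE F+\|r\|)=O(d)$. By Proposition~\ref{prop: eq}(1,2), $\langle r^*,f-f^*\rangle\ge-Cd^{-5}$. Therefore
\[
\LL^*+Cd^{-5}\ \ge\ \tfrac12\|r\|^2\ \ge\ \LL^*+\tfrac12\|r-r^*\|^2-Cd^{-5}.
\]
With Proposition~\ref{prop: eq}(3), this proves the first assertion. It also shows that $\|r-r^*\|=O(d^{-5/2})$. Hence $\grad\Phi_r=\grad\Phi^*+O(d^{-5/2})$ everywhere.

The set $\TT_I$ is defined by $|\chi-\chi_*|\le\eps$ and by $|u_n|\ge(1-2\eps_1)|u_j|$ for $n\in I$, $j\in[d]$. If the first constraint is active, then $|\chi-\chi_*|$ decreases along $-\grad\Phi^*$ at a rate at least $c/d$, by \eqref{EQ: convex}. If one of the others is active, then $u_j^2=S$, and $|u_n/u_j|$ increases at a rate at least $c/d$, by Lemma~\ref{lem: repel}(1). Replacing $\Phi^*$ by $\Phi_r$ changes these rates by $O(d^{1/2}d^{-5/2})=o(1/d)$.
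\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Take $c_0$ from Lemma~\ref{lem: init} and $C_0$ from Proposition~\ref{prop: compare}, and suppose that both events occur. By Propositions~\ref{prop: conf} and~\ref{prop: compare}, $\omega_i(T)$ is interior to $\TT_{I_i}$ for every $i$. The loss does not increase, so Lemma~\ref{lem: trap} shows that no neuron can be the first to reach the boundary. Hence the flow exists for all time, and $\omega_i(t)\in\TT$ for $t\ge T$.

For these times (1) follows from Lemma~\ref{lem: trap}, and (2) from \eqref{EQ: flat}. For $t<T$, (1) follows from monotonicity of the loss, and (2) from \eqref{EQ: Sbound} and Proposition~\ref{prop: compare}, after increasing $C_0$.
\end{proof}

\section{Spurious minima and concluding comments}\label{sec: comments}
The trap also gives spurious minima for the model with unit output weights used in~\cite{Field}, with no upper bound on the width.

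\begin{cor}
Let the target be admissible and $d$ large. For every $k\ge d^{C_0}$, the function $\frac12\|\sum_{i\in[k]}N_{\theta_i}-F\|^2$ has a local minimum with value greater than $\LL_2$, at which $w_{ij}^2\le2|w_i|^2/d$ for all $i,j$.
\end{cor}
\begin{proof}
Take $r^*$ and $\LL(T)$ from a successful initialization of width $\lceil d^{C_0}\rceil$. Minimize the loss over $k$-tuples in the closed cone on $\TT$. A minimizer exists, because $\EE f$ controls $\sum|\theta_i|$. Its loss is at most $\LL(T)$, since the network at time $T$, padded with zero neurons, is a competitor.

By Lemma~\ref{lem: trap}, a non-zero neuron on the boundary could be moved inward so as to lower the loss. So all non-zero neurons are interior. Replace any zero neurons by splitting a non-zero neuron into positive multiples of itself (cf.~\cite{FA}). The result is an interior minimizer, and hence a local minimum.
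\end{proof}

\begin{rems}
(1) The target directions are not hidden in moments of high order. The degree four component of $F$ is $A\sum_j\He_4(x_j)$, and it determines them. The student responds to this component by moving away from them.\\
(2) The proof uses two features of the model of~\cite{Field}: the output weights are positive, and there is no separate output bias. It also uses the balanced initialization and the evenness of the target. No claim is made without these assumptions.\\
(3) The exponent $C_0$ has not been estimated, and widths below $d^{C_0}$ are not covered. The upper bound on $k$ is used only in Lemma~\ref{lem: init}(1,2), where it excludes neurons that start in an atypical position, such as near a target direction.
\end{rems}

\appendix
\section{Gaussian estimates}\label{app}
\subsection{Regularity}
For $\xi=(\xi',\xi'')\in\real^d\times\real$ put $l_\xi(x)=\xi'x-\xi''$, so that $\|l_\xi\|=|\xi|$. If $w\ne0$, the derivative of $\theta\mapsto N_\theta\in L^2$ along $\xi$ is $l_\xi\mathbf 1_{l_\theta>0}$. For Lipschitz $r$, differentiating once more gives
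\begin{equation}\label{EQ: A1}
D^2\Phi_r(\theta)[\xi,\xi]=\frac{\varphi(b)}{|w|}\,\EE\big[r\,l_\xi^2\,\big|\,ux=b\big].
\end{equation}
It follows that the loss is $C^2$ where all $w_i\ne0$. Taking $r=N_{\tilde\omega}$ shows that $\omega\mapsto\langle N_\omega,N_{\tilde\omega}\rangle$ has $C^2$ norm $O(1)$ for $\chi\in J$, uniformly in $d$ and $\tilde\omega\in S^d$.

The first order Taylor remainder of $N_\theta$ vanishes unless $|l_\theta|\le|l_\xi|$, and is at most $|l_\xi|$. So its square is at most $|l_\xi|^{5/2}|l_\theta|^{-1/2}$. H\"older's inequality with exponents $3$ and $3/2$ gives
\begin{equation}\label{EQ: A2}
\|N_{\theta+\xi}-N_\theta-DN_\theta\,\xi\|\le C|w|^{-1/4}|\xi|^{5/4}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem: init}}
Write $w_i=sk^{-1/2}X$, with $X$ standard normal in $\real^d$. For (1) and (2) it suffices to bound the probability of failure for one neuron by $e^{-cd}$, and to take $c_0<c$.

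The bounds on $m_i$ and $\chi_i$ are standard. Let $\mathcal W(X)$ be the quadratic Wasserstein distance between the empirical law of the $|X_j|$ and the half-normal law. It tends to zero in probability, by the law of large numbers, and it is $d^{-1/2}$-Lipschitz in $X$. By Gaussian concentration, it exceeds any fixed positive number with probability at most $e^{-cd}$. Sorting absolute values gives
\[
\min_{g\in B}d^{-1/2}|X-gX'|\le\mathcal W(X)+\mathcal W(X'),
\]
and (1) follows. Since $\mathbb P(|X_1|<\eps_1)\le0.8\,\eps_1$, Hoeffding's inequality and the bound $|X|\le2\sqrt d$ give (2).

Outside an event of probability $\exp(-cd^{1/6})$ we have $\max_j|X_j|\le d^{1/12}/2$, $|X|^2\ge0.95\,d$ and $\sum_jX_j^4\le3.5\,d$. The last bound is Hoeffding's inequality for the truncated variables. Such a neuron is regular, and Markov's inequality gives (3). Finally, each $u_n$ has density $O(\sqrt d)$, so a neuron is slow with probability $O(d^{3/2-15})$. Markov's inequality gives (4).\qed

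\end{document}
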